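# The Computational Price of Unknown Sources in Transfer Learning for Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the completion of a low-rank $m_1\times m_2$ matrix from $n_0$ target observations and $K$ source datasets of size $n$. An unknown set of $s$ sources is close to the target in nuclear norm. The other $b=K-s$ sources are arbitrary. With unlimited computation, not knowing the informative set costs almost nothing. In polynomial time, we attain the oracle rate plus, up to logarithmic factors,
$$\Gamma=\frac bK\sqrt{\frac{m_1m_2}{n\,(n_0+n+ns^2/K)}},$$
with no separation or sample-balance condition. For nearly square matrices we prove a matching lower bound for all low-degree estimators. Under the noisy XOR hypothesis, the resulting consistency threshold holds for all polynomial-time estimators when a constant fraction of the sources is uninformative. For square matrices of bounded rank with $n_0=n$, the informative sources reduce the error by the factor $\max\{1,s/(1+b/\sqrt K)\}$ instead of $s$.

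## 1 Introduction

Transfer learning is most attractive when the target dataset is small and auxiliary datasets are plentiful. This is also when the auxiliary data are hardest to vet. Some sources resemble the target, some describe other populations, and some may be corrupted. A basic question is how much of the benefit of the good sources survives when nobody says which they are.

For high-dimensional regression, Li et al. (2022) and Tian and Feng (2023) find optimal rates given the informative sources, and identify those sources under separation conditions. The information-theoretic cost of dropping such conditions is studied by Hanneke and Kpotufe (2022) for classification, and by Blanchard et al. (2024) and Chakraborty and Maity (2026) for unstructured parameters.

We take up this question for matrix completion, where a dataset consists of noisy entries
$$Y_i=\langle X_i,A\rangle+\xi_i \tag{1}$$
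and each $X_i$ is a matrix with a single nonzero entry, equal to one. Liu, Xie and Weng (2025) introduced the transfer problem in which source matrices are close to a low-rank target in nuclear norm. Their error bound requires the target to hold a constant fraction of all the data, so it is never of smaller order than the target-only rate. Their selection theorem requires every source to be large enough for consistent estimation on its own. It also requires every uninformative source to be of low rank and at constant normalized distance from the target. They leave adversarial sources as an open problem.

Several other lines of work are related. Jalan et al. (2025) study transfer between matrices with related latent spaces, and Klopp et al. (2017) treat corrupted entries within one dataset. Charikar et al. (2017) build a list of candidates from untrusted data and choose among them with a trusted sample, a scheme that we also use. The closest computational results concern fully specified mixtures. Lei et al. (2024) give low-degree evidence that efficient algorithms gain only the square root of the number of layers in a two-block multilayer network. Lyu and Xia (2023) find a similar threshold for symmetric low-rank Gaussian mixtures, Even (2026) studies clustering with missing data, and Barak and Moitra (2016) connect tensor completion with XOR refutation. These models have no target sample and no arbitrary sources.

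We make three contributions. First, we give polynomial-time estimators for any number of arbitrary sources, including a vast majority. The main device is a single pass over the sources that balances their residuals without deciding which sources are informative. Second, we show that the extra error $\Gamma$ of these estimators is not statistical: an exponential-time estimator avoids it. Third, we prove computational lower bounds that match $\Gamma$, including its dependence on the target sample size and on the number of uninformative sources.

Section 2 gives the model and Section 3 the estimators. Section 4 states the results, Section 5 discusses their limits, and Section 6 contains the proofs.

## 2 Problem Setup

We say that a dataset *follows* $A\in\mathbb R^{m_1\times m_2}$ if $\|A\|_\infty\le1$ and its observations are i.i.d. from (1), with $X_i$ uniformly distributed and $\mathbb E[e^{t\xi_i}\mid X_i]\le e^{t^2/2}$ for all $t$. Other known bounds on the entries and the noise reduce to this case by rescaling.

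**Assumption 1.** The target dataset has size $n_0$ and follows a matrix $A_0$ of rank at most $r$, where $1\le r\le m_1\wedge m_2$.

**Assumption 2.** There are $K$ sources of size $n$ and a set $S\subseteq[K]$ of size $s\ge1$. Each source $k\in S$ follows a matrix $A_k$ with $\|A_k-A_0\|_*\le h$. The target, the individual sources in $S$, and the collection of the other $b=K-s$ sources are mutually independent.

The sources outside $S$ may choose their locations and responses jointly, with full knowledge of $A_0$, the $A_k$ and the estimator. They may also be arbitrarily close to the target. Our bounds apply to every pair $(S,h)$ satisfying Assumption 2.

**Assumption 3.** With the notation below, $K\le\sqrt p$, $\;n\wedge n_0\ge16\ell$, and $ns\ge m\log^2d$.

The last condition concerns only the total size of the informative sources. A single source may leave almost every row unobserved.

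### 2.1 Notation

- $M=m_1\vee m_2$, $m=m_1\wedge m_2$, $d=m_1+m_2$, $p=m_1m_2$, and $\ell=\lceil C_0\log d\rceil$.
- $C_0$ and then $C_1$ are fixed, sufficiently large constants. The symbols $c$, $C$, $\lesssim$ involve only absolute constants.
- $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Frobenius, nuclear, spectral and entrywise maximum norms.
- $|\cdot|_2$, $|\cdot|_*$ and $|\cdot|_{\rm op}$ are the first three of these divided by $\sqrt p$, and $(A,B)=\langle A,B\rangle/p$. Our loss is $|\hat A-A_0|_2^2$.
- $R\otimes R$ is the operator $U\mapsto(R,U)R$.
- The *summary* of $t$ observations is $\frac pt\sum_iY_iX_i$. It has mean $A$ if they follow $A$.
- A bar with subscript $T$ denotes the average over $k\in T$.

The rates are expressed through
$$R_{\rm or}=\frac{rM}{ns}+\frac{h^2}{p},\qquad n_{\rm v}=n_0+n+\frac{ns^2}{K},\qquad\Gamma_0=\sqrt{\frac{p}{n\,n_{\rm v}}},\qquad\Gamma=\frac bK\,\Gamma_0 .$$

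## 3 Methodology

Both procedures generate candidates from the convex program
$$\mathrm{Fit}(Z,\Phi,\lambda)=\operatorname*{argmin}_A\ \big\{|A-Z|_2^2+\lambda|A|_*+\Phi(A)\big\}.$$
A convex set in place of $\Phi$ means that $A$ is constrained to that set. To *select* from a list, we clip all entries of each candidate to $[-1,1]$ and return the one with the least squared error on held-out target data. We round $n$ and $n_0$ down to multiples of $16\ell$, which affects only constants.

### 3.1 Transfer by balancing residuals

Let $G_k$ be the summary of the first half of source $k$. An oracle would denoise $\bar G_S$. We cannot form this matrix, but it lies in a known $K$-dimensional space $V\supseteq\{G_1,\dots,G_K\}$. Lemma 6.1 shows that a fit is as accurate as the oracle's once it is accurate in the single direction $Z-\bar G_S$. It therefore suffices to control errors along $V$, and we use the second halves of the datasets for this.

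The anchoring step below does so with one dataset. The balancing step does so with all sources, one after another. It uses matrix multiplicative weights (Arora and Kale, 2016) to tighten the constraint in directions where earlier residuals have accumulated. Let $P_V$ be the orthogonal projection onto $V$.

**Algorithm 1 (B-TransMC).**

1. Hold out half of the target. Split the remaining target data, and each source, into a first half with summary $G_k$ and $2\ell$ equal blocks with summaries $G_k^{(1)},\dots,G_k^{(2\ell)}$. The target has index $k=0$. Put $\rho_0^2=128\ell/n_0$ and $\rho_k^2=\rho^2=64\ell/n$ for $k\ge1$.
2. Start the list with $\mathrm{Fit}(G_0,0,C_1\sqrt{M/n_0})$. Run steps 3 and 4 for every $j\in[K]$ and every $\lambda\in\{C_1\sqrt{M/(ns')}:s'\in[K]\}$.
3. **Anchoring step.** For $i\in\{0,j\}$, let $y_k$ be a median over $t\le2\ell$ of $(G_k-G_j,G_i^{(t)})$, and let
$$\mathcal C=\{A:\ |(G_k-G_j,A)-y_k|\le\rho_i|G_k-G_j|_2\text{ for all }k\in[K]\}.$$
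If $\mathcal C$ is nonempty, add $\mathrm{Fit}(G_j,\mathcal C,\lambda)$ to the list.
4. **Balancing step.** For each $t\le\ell$, put $Z=P_VG_j^{(\ell+t)}$ and let $\Sigma_1$ be the zero operator on $V$. For $k=1,\dots,K$ in turn, put $Q_k=e^{\Sigma_k}/\operatorname{tr}e^{\Sigma_k}$ and
$$\mathcal C_k=\{A:\ (R,Q_kR)+|R|_2^2/K\le\rho^2,\text{ where }R=P_V(G_k^{(t)}-A)\}.$$
Add $\hat A_k=\mathrm{Fit}(Z,\mathcal C_k,\lambda)$ to the list, and set
$$R_k=P_V(G_k^{(t)}-\hat A_k),\qquad \Sigma_{k+1}=\Sigma_k+\frac{R_k\otimes R_k}{K\rho^2}.$$
5. Select $\hat A_B$ from the list.

### 3.2 Filtering when few sources are uninformative

When $b\ll K$, a second stage reduces the error further. It uses the following routine, a variant of the spectral filters of Diakonikolas et al. (2016) and Canonne et al. (2023).

$\mathrm{Filter}(\Theta,b')$ takes a square matrix $\Theta$ and starts from weights $w_k=1$. While $\Theta_w=(\sqrt{w_kw_l}\,\Theta_{kl})$ is nonzero, it computes top unit singular vectors $x,y$ of $\Theta_w$ and subtracts from $w$ the largest multiple of $(x_k^2+y_k^2)_k$ that leaves $w\ge0$. Each step makes another weight zero. Among the sets $T=\{k:w_k\ge1/2\}$ encountered that omit at most $32b'$ indices, it returns one minimizing $\|\Theta_{TT}\|$.

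**Algorithm 2 (F-TransMC).**

1. Run Algorithm 1 on half of every dataset to obtain $\tilde A$. Split the other half of source $k$ into two equal parts with summaries $G_k,G_k'$. Put $H_k=G_k-\tilde A$ and $H_k'=G_k'-\tilde A$.
2. For each integer $0\le b'\le K/200$, do the following.
   - Form $T_0$ by deleting the $b'$ sources with largest $|H_k|_2$ and the $b'$ sources with largest $\|H_k\|_\infty$.
   - Let $T_1=\mathrm{Filter}\big(((H_k,H_l))_{k,l\in T_0},b'\big)$ and $T=\mathrm{Filter}\big(((H_k,H_l'))_{k,l\in T_1},b'\big)$.
   - Compute $\mathrm{Fit}(\bar G_T,\Phi,C_1\sqrt{M/(nK)})$, where
$$\Phi(A)=\frac4K\max_{I\subseteq T,\ |I|\le b'}\Big|\sum_{k\in I}(G_k-\bar G_T,\,A-\bar G'_T)\Big|.$$
3. Using the other half of the target, select $\hat A_F$ from these fits and $\tilde A$.

Each algorithm solves polynomially many semidefinite programs of polynomial size. Neither uses $r$, $h$, $s$ or $S$.

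## 4 Theory

### 4.1 Theory on B-TransMC and F-TransMC

**Theorem 4.1.** *Under Assumptions 1–3, with probability at least $1-1/d$,*
$$|\hat A_B-A_0|_2^2\le C\Big\{R_{\rm or}+\frac{\log d}{n_0}+\Gamma_0\log^2d\Big\}.$$
*If $n_0\ge m\log^2d$, then on the same event $|\hat A_B-A_0|_2^2\le CrM/n_0$.*

**Theorem 4.2.** *If also $n\ge\sqrt p\log d$, both conclusions hold for $\hat A_F$ with $\Gamma$ in place of $\Gamma_0$.*

Three features of these bounds deserve comment.

1. The term $R_{\rm or}$ is the rate of an oracle that pools the sources in $S$. It carries no logarithmic factor, and $ns/n_0$ may diverge. The second bound rules out negative transfer.
2. The extra term does not involve the rank. The three summands of $n_{\rm v}$ correspond to validating with the target, with one informative source, and with all sources together. If $b\ge cK$, then $\Gamma\asymp\Gamma_0$ and Algorithm 1 suffices.
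3. Let $m_1=m_2$, $s\asymp K$, $r=O(1)$ and $h=0$. Then $\hat A_B$ is consistent once $n\gg m\log^2d/\sqrt K$ and $n_0\gg\log d$. A single dataset would need more than order $m$ observations.

Without a limit on computation, the extra term can be avoided.

**Theorem 4.3.** *Under Assumptions 1–3, there is a randomized estimator $\hat A$, depending on $r,h,s$, such that with probability at least $1-1/d$,*
$$|\hat A-A_0|_2^2\le C\Big\{R_{\rm or}+\frac{\log d}{n\wedge n_0}\Big\}.$$
*It also satisfies the second conclusion of Theorem 4.1.*

### 4.2 Computational lower bounds

An estimator has *degree $D$* if each of its entries is a polynomial of degree at most $D$ in the responses. The coefficients may depend arbitrarily on the sampled locations. Failure at polylogarithmic degree is a standard form of evidence for computational hardness (Schramm and Wein, 2022). The next result uses no conjecture.

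**Theorem 4.4.** *Let $s\ge1$, $b\ge\sqrt K$, $D\ge1$ and $\bar r=r\wedge\lfloor\sqrt m\rfloor$. For every estimator $\hat A$ of degree $D$, some instance of Assumptions 1–2 with $h=0$ has*
$$\mathbb E|\hat A-A_0|_2^2\ge\frac{c}{D^7}\min\Big\{\frac{b^2}{K^2},\ \frac{\bar r\sqrt p}{n_0},\ \Gamma\Big\}.$$
*In this instance every source, informative or not, follows a matrix of rank at most $r$.*

Together, the upper and lower bounds determine the rate.

**Corollary 4.5.** *Let Assumption 3 hold. Suppose $M\asymp m$, $\;n\wedge n_0\ge M\log^2d$, $\;ns\le rMn_0$ and $h^2/p\le M/n_0$. Put*
$$\Psi_{\rm stat}=\min\Big\{1,\frac{rM}{n_0},R_{\rm or}\Big\},\qquad\Psi_{\rm comp}=\min\Big\{1,\frac{rM}{n_0},R_{\rm or}+\Gamma\Big\}.$$
*The following hold over the instances of Assumptions 1–2, for every $1\le s\le K$ and every $r$.*

1. *The minimax rate, in probability, is $\Psi_{\rm stat}$ up to a factor $\log d$.*
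2. *F-TransMC has error at most $C\Psi_{\rm comp}\log^2d$ with probability at least $1-1/d$.*
3. *Every estimator of degree $D$ has worst-case risk at least $cD^{-7}\Psi_{\rm comp}$.*

**Remark.** For $r=O(1)$, $h=0$ and $n_0=n$, the two rates are
$$\Psi_{\rm stat}\asymp\frac{M}{ns},\qquad\Psi_{\rm comp}\asymp\frac{M}{n\,s_{\rm eff}},\qquad s_{\rm eff}=\max\Big\{1,\frac{s}{1+b/\sqrt K}\Big\}.$$
Up to $\sqrt K$ arbitrary sources are therefore free. If half of the sources are informative, they are worth only $\sqrt K$ sources. Fewer than $\sqrt K$ informative sources give no gain.

Our last result covers all polynomial-time estimators. In noisy $k$-XOR there is a uniform secret in $\{\pm1\}^N$. A sample is a uniform $k$-subset of coordinates, labelled by their product flipped with probability $1/4$. The *noisy XOR hypothesis* (see Bresler and Harbuzova, 2026) concerns fixed $k\ge3$ and $\varepsilon>0$. It states that no polynomial-time algorithm distinguishes $N^{k/2-\varepsilon}$ such samples from uniformly labelled ones with advantage bounded away from zero.

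**Theorem 4.6.** *Assume the noisy XOR hypothesis. Fix integers $1\le i\le j$ and $0<\varepsilon<i/(2j)$. Let $m_1=m_2=q^j$, $K=q^i-1$ and $n=n_0=\lfloor m^{1-\varepsilon}/\sqrt K\rfloor$. No polynomial-time estimator achieves $|\hat A-A_0|_2^2\le1/16$ with probability at least $1/2$, for all large $q$, on all instances with $r=1$, $h=0$ and $s=\lceil K/3\rceil$.*

On these instances the error in Theorem 4.3 tends to zero. Theorem 4.1 shows that the threshold $m/\sqrt K$ is sharp up to a factor $m^{o(1)}$.

## 5 Discussion

The main cost of unknown sources in matrix completion is computational. In the range of Corollary 4.5, arbitrary colluding sources cost no more, up to logarithmic factors, than ordinary low-rank sources that differ from the target.

Some questions remain. The full rate is proved optimal against low-degree estimators, and such bounds do not imply polynomial-time hardness in general (Mao, 2026). Our reduction covers only the consistency threshold. For growing rank and $h^2/p>M/n_0$, our dependence on $h$ need not be optimal. We have also not treated unknown nonuniform sampling, or adversaries who see the informative data.

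## 6 Proofs

Put $\eta=h/\sqrt p$. In the upper bounds we condition on the data outside $S$. For $k\in S\cup\{0\}$ write $g_k=G_k-A_k$, and define $g_k^{(t)}$ and $g_k'$ likewise.

"With high probability" (w.h.p.) means with failure probability at most $d^Ce^{-c\ell}$, where $c$ and $C$ do not depend on $C_0$. We intersect polynomially many such events, so a large $C_0$ gives total failure probability at most $1/d$. Lemmas 6.4–6.6 are in Section 6.7.

### 6.1 Proof of Theorem 4.1

**Lemma 6.1.** *Let $\hat A=\mathrm{Fit}(Z,\Phi,\lambda)$. Suppose $|A^*-A_0|_*\le\eta$, $\;|\bar A-A_0|_*\le\eta$, $\;2|\bar G-\bar A|_{\rm op}\le\lambda$ and $\Phi(A^*)<\infty$. Then*
$$|\hat A-A_0|_2^2\lesssim r\lambda^2+\eta^2+\max(\Xi,0),\qquad \Xi=2(Z-\bar G,\hat A-A^*)+\Phi(A^*)-\Phi(\hat A).$$

*Proof.* Let $\Delta=\hat A-A^*$. Optimality of $\hat A$ gives
$$|\Delta|_2^2\le\Xi+2(\bar G-A^*,\Delta)+\lambda(|A^*|_*-|\hat A|_*)\le\Xi+4\eta|\Delta|_2+\lambda(|\Delta|_*+|A^*|_*-|\hat A|_*).$$
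Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_2$ is the projection onto the matrices whose row and column spaces are orthogonal to those of $A_0$. Then $\operatorname{rank}\Delta_1\le2r$ and
$$|\hat A|_*\ge|A_0|_*+|\Delta_2|_*-|\Delta_1|_*-\eta.$$
The last bracket is thus at most $2|\Delta_1|_*+2\eta\le2\sqrt{2r}|\Delta|_2+2\eta$. Solving the quadratic inequality proves the lemma. ∎

Fix $j\in S$ and $\lambda=C_1\sqrt{M/(ns)}$. By Lemmas 6.4 and 6.5, w.h.p.
$$2|\bar g_S|_{\rm op}\le\lambda,\qquad\max_{k\in S}|g_k|_2^2\lesssim p\ell/n. \tag{2}$$
Condition on $G_1,\dots,G_K$ satisfying (2). We apply Lemma 6.1 with $\bar G=\bar G_S$ and $\bar A=\bar A_S$, noting that $r\lambda^2+\eta^2\lesssim R_{\rm or}$.

#### 6.1.1 Analysis of the anchoring step

Let $i\in\{0,j\}$ and write $n_j=n$. By Lemma 6.4(a) and Chebyshev's inequality, each block satisfies
$$|(G_k-G_j,g_i^{(t)})|\le\rho_i|G_k-G_j|_2$$
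with probability at least $7/8$. The blocks are independent, so w.h.p. all medians obey this bound, that is, $A_i\in\mathcal C$.

Let $\hat A$ be the corresponding fit. Both $\hat A$ and $A_i$ lie in $\mathcal C$, so averaging the constraints over $k\in S$ gives
$$|(G_j-\bar G_S,\hat A-A_i)|\le2\rho_i\max_{k\in S}|G_k-G_j|_2\lesssim\sqrt{\frac{\ell}{n_i}}\Big(\eta+\sqrt{\frac{p\ell}n}\Big).$$
Lemma 6.1 with $A^*=A_i$ yields
$$|\hat A-A_0|_2^2\lesssim R_{\rm or}+\frac{\ell}{n_i}+\ell\sqrt{\frac p{n\,n_i}}. \tag{3}$$
For $i=j$, the middle term is dominated by the last.

#### 6.1.2 Analysis of the balancing step

**Lemma 6.2.** *For any data, every pass satisfies $\sum_{k=1}^K(U,R_k)^2\le K\rho^2(2+\log K)|U|_2^2$ for all $U\in V$.*

*Proof.* The set $\mathcal C_k$ contains $G_k^{(t)}$, so the pass is well defined. Put $x=R_k/(\rho\sqrt K)$. The constraint gives $|x|_2\le1$ and $(x,Q_kx)\le1/K$. In particular $e^{x\otimes x}\preceq I+2\,x\otimes x$. By the Golden–Thompson inequality,
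$$\operatorname{tr}e^{\Sigma_{k+1}}\le\operatorname{tr}(e^{\Sigma_k}e^{x\otimes x})\le(1+2/K)\operatorname{tr}e^{\Sigma_k}.$$
Hence $e^{\|\Sigma_{K+1}\|}\le Ke^2$. ∎

Fix a pass $t$. For $k\in S$, the operator $Q_k$ depends on $Z$ and on the sources before $k$, so it is independent of $g_k^{(t)}$. The operator $Q_k+I/K$ on $V$ has trace $2$, and the block size is $16/\rho^2$. Lemma 6.4(a) and Markov's inequality give
$$\mathbb P(A_k\in\mathcal C_k)\ge3/4. \tag{4}$$

The relevant direction is
$$U=Z-\bar G_S=P_V\big(g_j^{(\ell+t)}+A_j-\bar A_S-\bar g_S\big)\in V.$$
Since $|\bar g_S|_2^2\le m\lambda^2$ and $Ks\le p$,
$$\mathbb E|U|_2^2\lesssim\frac{K\ell}n+\eta^2+\frac p{ns}\lesssim\eta^2+\frac{\ell p}{ns}.$$
For $k\in S$ we have $(U,\hat A_k-A_k)=(U,g_k^{(t)})-(U,R_k)$, and $U$ is independent of $g_k^{(t)}$. Lemmas 6.4(a) and 6.2 give
$$\frac1s\sum_{k\in S}\mathbb E(U,\hat A_k-A_k)^2\lesssim\frac{\ell^2K}{ns}\Big(\eta^2+\frac{\ell p}{ns}\Big)\lesssim\Big(\eta^2+\frac{\ell^2\sqrt{pK}}{ns}\Big)^2. \tag{5}$$

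Draw $k$ uniformly from $S$. By (4), (5) and Markov's inequality, with probability at least $1/2$ we have both $A_k\in\mathcal C_k$ and $|(U,\hat A_k-A_k)|\lesssim\eta^2+\ell^2\sqrt{pK}/(ns)$. Lemma 6.1 with $A^*=A_k$ then gives
$$|\hat A_k-A_0|_2^2\lesssim R_{\rm or}+\ell^2\sqrt{\frac{p}{n\cdot ns^2/K}}. \tag{6}$$
The $\ell$ passes are conditionally independent. So some candidate satisfies (6), except with probability $2^{-\ell}$.

One of $n_0$, $n$ and $ns^2/K$ is at least $n_{\rm v}/3$. Clipping does not increase the error, so (3), (6) and Lemma 6.6 prove the first claim.

If $n_0\ge m\log^2d$, Lemma 6.5 gives $2|g_0|_{\rm op}\le C_1\sqrt{M/n_0}$ w.h.p. Apply Lemma 6.1 with $Z=\bar G=G_0$, $A^*=\bar A=A_0$ and $\eta=0$. The first candidate has error $\lesssim rM/n_0$. Since $\ell\lesssim M$, Lemma 6.6 gives the second claim. ∎

### 6.2 Proof of Theorem 4.2

**Lemma 6.3.** *If $I$ omits at most $b$ indices of $\Theta$, then $T=\mathrm{Filter}(\Theta,b)$ satisfies $\|\Theta_{TT}\|\le4\|\Theta_{II}\|$.*

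*Proof.* Suppose $\sigma=\|\Theta_w\|>2\|\Theta_{II}\|$. Then
$$\sigma=x^T\Theta_wy\le\sigma/2+\sigma(\|x_{I^c}\|_2+\|y_{I^c}\|_2),$$
so $\|x_{I^c}\|_2^2+\|y_{I^c}\|_2^2\ge1/8$. At least $1/16$ of the weight removed in this step therefore comes from $I^c$. When $\|\Theta_w\|\le2\|\Theta_{II}\|$ first holds, at most $16b$ weight has been removed. The set $\{w_k\ge1/2\}$ then omits at most $32b$ indices, and its submatrix has norm at most $2\|\Theta_w\|$. ∎

Because $\tilde A$ is a candidate, Theorem 4.1 and Lemma 6.6 give the second conclusion. They also give the first if $b>K/200$ or $n_0>nK$. Assume neither holds, so that $\Gamma_0\asymp\sqrt{p/K}/n$. Consider $b'=b$, condition on $\tilde A$, and put
$$\theta=|\tilde A-A_0|_2^2+\eta^2+\ell^2\sqrt{p/K}/n.$$
Then $|A_k-\tilde A|_2^2\le2\theta$ for $k\in S$. All bounds below hold w.h.p.

**The first filter.** The deletion step removes every source whose norm exceeds that of all informative sources. By Lemma 6.4(c), for $k\in T_0$,
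$$|H_k|_2^2\lesssim\theta+p\ell/n,\qquad\|H_k\|_\infty\lesssim\ell(1+p/n). \tag{7}$$
Lemma 6.4(a), (c) and (d) give $\|\sum_{k\in S}g_k\otimes g_k\|\lesssim\ell^2p/n$. The Gram matrix of $(H_k)_{k\in S}$ therefore has norm $\lesssim K\theta+\ell^2p/n$. By Lemma 6.3, so does the Gram matrix of $(H_k)_{k\in T_1}$.

**The second filter.** Condition also on all the $G_k$, which determine $T_1$. Let $E=((H_k,g'_l))_{k\in T_1,\,l\in S}$. Its columns are independent and centered, with covariance of norm
$$\lesssim(K\theta+\ell^2p/n)/n\lesssim K\theta^2.$$
By Lemma 6.4(b), (7) and $n\gtrsim\ell\sqrt p$,
$$\max_{k,l}|E_{kl}|\lesssim\sqrt{\theta\ell/n}+\ell\sqrt p/n\lesssim\theta\sqrt{K/\ell}.$$
Apply Lemma 6.4(d) to the columns, and Lemma 6.4(b) to $\bar g'_S$. This gives
$$\|E\|\lesssim K\theta,\qquad\|E\mathbf 1\|_\infty\lesssim K\theta. \tag{8}$$
For $k,l\in S\cap T_1$,
$$\Theta_{kl}:=(H_k,H'_l)=E_{kl}+(A_k-\tilde A,A_l-\tilde A)+(g_k,A_l-\tilde A).$$
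The last two terms are $O(\theta)$ for all $k,l\in S$, by Cauchy–Schwarz and Lemma 6.4(b). Lemma 6.3 gives $\|\Theta_{TT}\|\lesssim K\theta$.

**The fit.** At most $66b$ sources have been removed, so $S'=S\cap T$ has at least $K/2$ elements. Let $\hat A$ be the fit and $A^*=\bar A_{S'}$. The identity
$$|S'|\,(\bar G_T-\bar G_{S'})=\sum_{k\in T\setminus S}(G_k-\bar G_T) \tag{9}$$
shows that $2(\bar G_T-\bar G_{S'},\hat A-A^*)\le\Phi(\hat A)+\Phi(A^*)$. The uniform part of Lemma 6.5 gives $2|\bar g_{S'}|_{\rm op}\le C_1\sqrt{M/(nK)}$. By Lemma 6.1,
$$|\hat A-A_0|_2^2\lesssim R_{\rm or}+\Phi(A^*).$$

For $I\subseteq T$ with $|I|\le b$, put $x=\mathbf 1_I-(|I|/|T|)\mathbf 1_T$. Then $\sum_{k\in I}(G_k-\bar G_T)=\sum_kx_kH_k$, with $\|x\|_2^2\le b$ and $\|x\|_1\le2b$. Let $y$ be this vector for $I=T\setminus S$. Identity (9) for the $G_k'$ gives
$$|S'|\,(\bar G'_T-A^*)=\sum_{l\in T}y_lH_l'+\sum_{l\in S}g_l'-\sum_{l\in S\setminus T}g_l'.$$
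By (8), its inner product with $\sum_kx_kH_k$ has absolute value at most
$$b\|\Theta_{TT}\|+2b\|E\mathbf 1\|_\infty+\sqrt{66}\,b\|E\|\lesssim bK\theta.$$
Hence $\Phi(A^*)\lesssim(b/K)\theta$. The proof of Theorem 4.1 gives $\theta\lesssim R_{\rm or}+\ell/n_0+\ell^2\Gamma_0$ w.h.p., and Lemma 6.6 completes the proof. ∎

### 6.3 Proof of Theorem 4.3

We use the device of mixing past posteriors (Bousquet and Warmuth, 2002). Let $G_k$ be the summary of the first half of source $k$. For $|T|=s$, let $B_T$ be the clipped version of $\mathrm{Fit}(\bar G_T,0,C_1\sqrt{M/(ns)})$. Put $\psi=R_{\rm or}+\ell/n$ and $\beta=\ell/(4n\psi)\le1/4$. By Lemmas 6.1 and 6.5, w.h.p. $|B_S-A_k|_2^2\lesssim\psi$ for all $k\in S$. Condition on the first halves.

Let $L_k(T)$ be the residual sum of squares of $B_T$ on the second half of source $k$. Starting from the uniform distribution $\pi_1$ on sets of size $s$, define
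$$\hat\pi_k(T)\propto\pi_k(T)e^{-\beta L_k(T)},\qquad\pi_{k+1}=\Big(1-\frac1{2K}\Big)\pi_k+\frac{\hat\pi_k}{2K}.$$
Keep only the first summand for $k\notin S$ and only the second for $k\in S$. This gives
$$1\ge\pi_{K+1}(S)\ge\frac1{2K^s}\prod_{k\in S}\frac{\hat\pi_k(S)}{2K\pi_k(S)}.$$
So some $k\in S$ has $\hat\pi_k(S)/\pi_k(S)\le4K^2$. With $W_k$ defined as in Lemma 6.6 for the second half of source $k$, this reads
$$e^{-\beta W_k(B_S)}\le4K^2\sum_T\pi_k(T)e^{-\beta W_k(B_T)}.$$

For every $k\in S$, the distribution $\pi_k$ is independent of the second half of source $k$. By Lemma 6.6 and Markov's inequality, w.h.p. for all $k\in S$ the left side is at least $e^{-C\ell}$ and the sum is at most $e^\ell$ times its conditional mean. Hence some $k\in S$ satisfies
$$\sum_T\pi_k(T)\exp\Big(-\frac{\ell|B_T-A_k|_2^2}{32\psi}\Big)\ge e^{-C'\ell}$$
for a constant $C'$. The sets with $|B_T-A_k|_2^2\le32(C'+1)\psi$ thus have $\pi_k$-mass at least $e^{-C'\ell}/2$.

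Draw $\lceil e^{(C'+1)\ell}\rceil$ sets from each $\pi_k$ and list their matrices $B_T$, together with the target-only fit. W.h.p. one candidate has error $\lesssim\psi$. The logarithm of the list size is $O(\ell)$, so selection adds $O(\ell/n_0)$. ∎

### 6.4 Proof of Theorem 4.4

We use the cumulant method of Schramm and Wein (2022), with a count of multigraphs in the manner of Even et al. (2024).

#### 6.4.1 The prior

Let $B_{ij}=\varepsilon_{i,\tau(j)}\,\varepsilon'_j$. Here the $\varepsilon$'s and $\varepsilon'$'s are uniform signs, the column labels $\tau(j)$ are uniform on $[\bar r]$, and all are independent. Then $\operatorname{rank}B\le\bar r$.

Put $q=s\wedge b$, $\alpha=q/K$ and $w=K/b$. Partition $[K]$ into $q$ groups whose sizes differ by at most one. Each size $g$ satisfies $1/(3\alpha)\le g-1\le1/\alpha$ and $g\le2/\alpha$. Independently mark one uniform source in each group. Let $\zeta_k=1$ if $k$ is marked and $\zeta_k=-1/(g-1)$ otherwise.

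Set $z_k=\zeta_k$ if $s\le b$, and $z_k=-(g-1)\zeta_k$ if $s>b$. In both cases exactly $s$ sources have $z_k=1$. Also $\mathbb Ez_k=0$ and $|z_k|\le w|\zeta_k|$. For $f$ distinct sources in one group,
$$\mathbb E\prod|\zeta_k|\le(f+1)(g-1)^{-f}\le(6\alpha)^f. \tag{10}$$

Let $z_0=1$ and $A_k=\delta z_kB$, where $0<\delta\le1/(2w)$. Take responses in $\{\pm1\}$ with these means. By Hoeffding's lemma, every draw satisfies Assumptions 1–2 with $h=0$.

#### 6.4.2 Reduction to cumulants

Let $e_0$ be a uniform entry and $x=B_{e_0}$. Condition on $e_0$ and on all sampled locations. Observation $i$ comes from dataset $k_i$ at location $e_i$, and has mean $\mu_i=\delta z_{k_i}B_{e_i}$. For a set $J$ of observations, let $\kappa_J$ be the joint cumulant of $x$ and $(\mu_i)_{i\in J}$ under the prior. A superscript $J$ denotes the product over $J$.

Generate the responses as follows. Let the $\omega_i$ be independent, equal to $0$ with probability $1/2$ and otherwise uniform signs. Put $Y_i=\omega_i$ if $\omega_i\neq0$, and otherwise draw $Y_i\in\{\pm1\}$ with mean $2\mu_i$. Then
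$$\mathbb E[Y^I\omega^J]=2^{-|J|}\,\mathbb E[\mu^{I\setminus J}]\,\mathbf 1\{J\subseteq I\}.$$
Let $U=\sum_{|J|\le D}2^{|J|}\kappa_J\omega^J$. For $|I|\le D$, the moment–cumulant recursion gives
$$\mathbb E[Y^IU]=\sum_{J\subseteq I}\kappa_J\,\mathbb E\mu^{I\setminus J}=\mathbb E[x\mu^I]=\mathbb E[xY^I].$$
Every polynomial $F$ of degree at most $D$ therefore satisfies
$$\mathbb E(F-x)^2=\mathbb EF^2-2\mathbb E[FU]+1\ge1-\mathbb EU^2=1-\sum_{|J|\le D}2^{|J|}\kappa_J^2. \tag{11}$$
We have $\kappa_\emptyset=0$. It remains to bound the average of the last sum over the locations.

#### 6.4.3 Bounding the cumulants

Let $J=\{1,\dots,t\}$ with $1\le t\le D$, and put $T=t+1$ and $k_0=0$. Suppose $J$ has $t_0$ target observations and $t_1$ source observations, the latter from $f$ sources in $u$ groups. View $e_0,\dots,e_t$ as the edges of a bipartite multigraph with $a_1$ rows, $a_2$ columns and $\gamma$ connected components. Summing over partitions $\pi$ of $\{0,\dots,t\}$,
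$$\kappa_J=\delta^t\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{P\in\pi}\mathbb E\Big[\prod_{i\in P}z_{k_i}\Big]\mathbb E\Big[\prod_{i\in P}B_{e_i}\Big]. \tag{12}$$

If $\kappa_J\ne0$, then
$$a_1,a_2,\gamma\le T/2,\qquad2u\le t_1,\qquad\gamma+u-1\le t_1. \tag{13}$$
The first condition holds because every row and column must have even degree. The second holds because a group observed exactly once contributes a factor of mean zero to every term. For the third, form a graph on the components and the groups, with one edge for each source observation. If this graph is disconnected, the variables split into two independent families and the cumulant vanishes.

By (10), the product of the $z$-moments in each term of (12) has absolute value at most $w^{t_1}6^t\alpha^f$.

The $B$-moment of a block is nonnegative. It is at most the probability that the block's edges can be paired within rows so that paired edges have equal column labels. A pairing defines a graph on the columns, and is realized with probability $\bar r^{-\mathrm{rk}}$, where $\mathrm{rk}$ is the number of edges in a spanning forest. This rank is subadditive. So the product over blocks is at most the sum of $\bar r^{-\mathrm{rk}}$ over the within-row pairings of all $T$ edges, of which there are at most $T^{T/2}$.

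Given such a pairing, split each row into vertices of degree two, one for each pair. This takes $T/2-a_1$ splits, and each adds at most one component. Hence $\mathrm{rk}\ge a_2-\gamma-(T/2-a_1)$. Put $\chi=T-a_1-a_2\ge0$. Since $\sum_\pi(|\pi|-1)!\le T^T$,
$$\kappa_J^2\le T^{3T}\,36^t\,\delta^{2t}w^{2t_1}\alpha^{2f}\,\bar r^{\,2\chi+2\gamma-T}.$$

The *pattern* of $J$ records which indices share a row, a column, a dataset or a group. There are at most $T^{4T}$ patterns. For a given pattern, the observations can be chosen in at most $n_0^{t_0}n^{t_1}q^u(2/\alpha)^f$ ways. The locations have this pattern with probability at most
$$m_1^{a_1-T}m_2^{a_2-T}\le p^{-T/2}m^{-\chi}.$$
Put $\tilde n=nw^2$ and $\nu=1+q^2/K$. Using $f\ge u$, $\bar r^2\le m$ and $\bar r\le\sqrt p$,
$$\sum_{|J|=t}2^t\,\mathbb E\kappa_J^2\le144^t\,T^{7T}\Big(\frac{\delta^2}{\sqrt p}\Big)^t\max\big\{n_0^{t_0}\tilde n^{t_1}\nu^u\bar r^{\,2\gamma-2-t}\big\},$$
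where the maximum is over patterns satisfying (13).

Let $j=\max(2\gamma-2-t_1,0)$. By (13), $j\le t_0$ and $j\le t_1-2u$. The expression in braces is therefore at most
$$\Big(\frac{n_0}{\bar r}\Big)^{t_0-j}(\tilde n\sqrt\nu)^{t_1-j}(n_0\tilde n)^j\le\Lambda^t,\qquad\Lambda=\max\Big\{\frac{n_0}{\bar r},\ \tilde n\sqrt\nu,\ \sqrt{n_0\tilde n}\Big\}.$$
Also $T^T\le(4D)^t$. Choose
$$\delta^2=\min\Big\{\frac1{4w^2},\ \frac{\sqrt p}{432(4D)^7\Lambda}\Big\}.$$
The sum in (11) then has mean at most $\sum_{t\ge1}3^{-t}=1/2$. Taking $F=\hat A_{e_0}/\delta$ shows that the Bayes risk of $\hat A$ is at least $\delta^2/2$.

Finally, $\tilde n\nu\le8n_{\rm v}$. If $s\le b$, this follows from $w\le2$. If $s>b\ge\sqrt K$, then $\tilde n\nu\le2nK\le8ns^2/K$. Thus $\Lambda\le\max\{n_0/\bar r,\sqrt{8p}/\Gamma\}$, which proves the theorem. ∎

### 6.5 Proof of Corollary 4.5

The upper bounds follow from Theorems 4.2 and 4.3, because $1/(n\wedge n_0)\le rM/(ns)$ and a clipped estimator has error at most $4$.

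Every estimator has error $\gtrsim\min\{1,rM/(n_0+ns)\}+\eta^2\gtrsim\Psi_{\rm stat}$ with constant probability on some instance. This is the argument of Liu et al. (2025, Theorem 4.2), used with the bounded packings of Koltchinskii et al. (2011). For the first term, take $A_k=A_0$ on $S$. For the second, take $A_k=0$ on $S$ and a rank-one packing with entries in $\{0,c\eta\}$. Its log-cardinality is of order $M$ and its divergences are $O(c^2n_0\eta^2)=O(c^2M)$, so Fano's inequality applies.

Part 3 is now immediate if $n_0\ge ns$ or if $b<\sqrt K$. In the first case both rates equal $1\wedge rM/n_0$. In the second, $\Gamma\le M/(ns)$.

Otherwise we use Theorem 4.4. Since $n\ge\sqrt p$,
$$\Gamma\le(b/K)\min(1,\sqrt K/s)\le2b^2/K^2.$$
Since $n_0\le ns\lesssim nm$, we also have $\Gamma\le\sqrt{p/(nn_0)}\lesssim\sqrt{mp}/n_0$. The minimum in Theorem 4.4 is therefore $\gtrsim\min\{rM/n_0,\Gamma\}$. Combining this with the bound $\Psi_{\rm stat}$ proves part 3. ∎

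### 6.6 Proof of Theorem 4.6

Let $k=i+2j$ and $N=kq$, and take $N^{k/2-\varepsilon/2}$ XOR samples. Split the variables into $k$ parts of size $q$. Keep the samples with one variable in each part, which is a constant fraction. Read the first $i$ variables as a dataset index in $\{0,\dots,K\}$, the next $j$ as a row, and the last $j$ as a column.

We have $n(K+1)\lesssim q^{k/2-j\varepsilon}$, and $n$ grows polynomially in $q$. So with probability $1-o(1)$ every dataset receives at least $2n$ samples. Run the estimator on the first $n$ samples of each dataset and clip its output $\hat A$. Declare "planted" if the average of $Y\langle X,\hat A\rangle$ over the next $n$ samples of dataset $0$ exceeds $1/16$.

With uniform labels, this average tends to zero in probability. With planted labels, dataset $l$ follows $\frac12z_luv^T$, where $z,u,v$ are tensor products of parts of the secret. With probability $1-o(1)$, at least $K/3$ sources have $z_l=z_0$. If $|\hat A-A_0|_2\le1/4$, then $(\hat A,A_0)\ge1/8$, and the test declares "planted" with probability $1-o(1)$. The test thus has advantage at least $1/2-o(1)$, contrary to the hypothesis. ∎

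### 6.7 Technical lemmas

**Lemma 6.4.** *Let $G$ be the summary of $t\ge\ell$ independent observations, each following some matrix. Let $g=G-\mathbb EG$ and let $B$ be fixed.*

*(a) $\mathbb E(g,B)^2\le2|B|_2^2/t$.*

*(b) W.h.p. $|(g,B)|\lesssim|B|_2\sqrt{\ell/t}+\|B\|_\infty\ell/t$.*

*(c) W.h.p. $|g|_2^2\lesssim p\ell/t$ and $\|g\|_\infty\lesssim\ell(1+p/t)$.*

*(d) Let $x_k$ be independent vectors in dimension at most $p$, with $\max_k\|x_k\|^2\le L$ w.h.p. Then w.h.p. $\|\sum_kx_k\otimes x_k\|\lesssim\|\sum_k\mathbb E\,x_k\otimes x_k\|+\ell L$.*

*Proof.* We have $(G,B)=t^{-1}\sum_iY_i\langle X_i,B\rangle$. Given $X_i$, the response $Y_i$ is sub-Gaussian with second moment at most $2$. This gives (a), and Bernstein's inequality gives (b). Since $|pY_iX_i|_2=\sqrt p\,|Y_i|$, the Hilbert-space Bernstein inequality (Pinelis and Sakhanenko, 1986) gives the first part of (c). The second part is (b) with $B$ equal to $p$ times a basis matrix. Part (d) is the matrix Chernoff inequality (Tropp, 2012) applied to $x_k\mathbf 1\{\|x_k\|^2\le L\}$. ∎

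**Lemma 6.5.** *In Lemma 6.4, if $t\gtrsim m\log^2d$, then w.h.p. $|g|_{\rm op}\lesssim\sqrt{M/t}$. In Algorithm 2, if $n\gtrsim m\log d$, then w.h.p.*
$$\max_{S'\subseteq S}\Big|\sum_{k\in S'}g_k\Big|_{\rm op}\lesssim\sqrt{Ms/n}.$$

*Proof.* Let $\mathcal F$ be a fixed family of subsets of $t$ observations. We show that w.h.p.
$$\max_{I\in\mathcal F}\Big\|\sum_{i\in I}(Y_iX_i-\mathbb EY_iX_i)\Big\|\lesssim\sqrt{t/m}+\sqrt{(t/p+\ell)(\ell+\log|\mathcal F|)}. \tag{14}$$
By Markov's inequality it suffices to bound the $L^\ell$ norm. By symmetrization, we may replace the summands by $\vartheta_iY_iX_i$ with independent standard Gaussian $\vartheta_i$.

Given the data, each sum then has independent centered Gaussian entries. Their variances are bounded by the entries of $\sum_{i\le t}Y_i^2X_i$. Let $\sigma^2$ be the largest row or column sum of this matrix, and $\sigma_*^2$ its largest entry. Bandeira and van Handel (2016, Theorem 3.1) show that such a Gaussian matrix has expected norm at most $C(\sigma+\sigma_*\sqrt{\log d})$.

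The norm is $\sigma_*$-Lipschitz in $\vartheta$. By Gaussian concentration, the conditional $L^\ell$ norm of the maximum is $\lesssim\sigma+\sigma_*\sqrt{\ell+\log|\mathcal F|}$. Bernstein's inequality bounds the $L^\ell$ norms of $\sigma^2$ and $\sigma_*^2$ by $C(t/m+\ell)$ and $C(t/p+\ell)$. This proves (14).

For the first claim, take $|\mathcal F|=1$ and use $\ell\lesssim M$. For the second, take $t=ns/4$ and let $\mathcal F$ consist of the unions of informative sources, so that $\log|\mathcal F|\le s\le M$. In both cases the right side of (14) is $O(\sqrt{t/m})$, and rescaling gives the claims. ∎

**Lemma 6.6.** *Let $t$ observations follow $A$, let $\|B\|_\infty\le1$, and put $W(B)=\sum_i\{(Y_i-\langle X_i,B\rangle)^2-\xi_i^2\}$. For $0<\beta\le1/4$,*
$$\mathbb Ee^{-\beta W(B)}\le e^{-\beta t|B-A|_2^2/4},\qquad\mathbb Ee^{\beta W(B)}\le e^{4\beta t|B-A|_2^2}.$$
*Consequently, the matrix $\hat B$ selected by these observations from $L$ fixed clipped candidates $B_l$ satisfies, w.h.p.,*
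$$|\hat B-A|_2^2\lesssim\min_l|B_l-A|_2^2+(\ell+\log L)/t.$$

*Proof.* Each summand of $W$ equals $u^2-2u\xi_i$, where $u=\langle X_i,B-A\rangle\in[-2,2]$. Given $X_i$, its two exponential moments are at most $e^{-\beta u^2/2}\le1-\beta u^2/4$ and $e^{3\beta u^2/2}\le1+4\beta u^2$. Since $\mathbb Eu^2=|B-A|_2^2$, the first claim follows.

Take $\beta=1/4$. By Markov's inequality and a union bound, w.h.p. all candidates satisfy
$$t|B_l-A|_2^2/4-4(\ell+\log L)\le W(B_l)\le4t|B_l-A|_2^2+4(\ell+\log L).$$
The selected candidate minimizes $W$, which proves the second claim. ∎
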